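# Lower Bounds for Derandomizing ε-Nets with Orientation Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan [*SODA*, 2016] derandomized Clarkson's linear programming algorithm using a deterministic construction of ε-nets for halfspaces in $\mathbb{R}^d$ that costs roughly $(1/\varepsilon)^{d/2}$. We prove that a cost exponential in $d$ is unavoidable for every deterministic or Las Vegas algorithm that, like Chan's, reads its input through orientation tests. Suppose that the net must have size within a polylogarithmic factor of $d/\varepsilon$, and that the input is at least 17 times this size. We first show that $\widetilde\Omega((1/\varepsilon)^{\lfloor (d+1)/3\rfloor})$ tests are necessary for constant $d$. We then show that $d^{\Omega(d/\log\log d)}$ tests are necessary for $\varepsilon=\Theta(1/d)$, where Chan's bound is $d^{(1/2+o(1))d}$ on inputs of polynomial size. Neither result uses a complexity assumption.

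## 1 Introduction

Let $H$ be a set of $n$ nonvertical hyperplanes in $\mathbb{R}^d$. A point *violates* a hyperplane if it lies strictly above it. An *ε-net* is a subset $R\subseteq H$ such that every point violating more than $\varepsilon n$ members of $H$ violates a member of $R$. A random sample of size $O(\frac d\varepsilon\log\frac1\varepsilon)$ is likely to be an ε-net [1, 15], and drawing it requires no look at the input. We ask how much it costs to be certain.

Deterministic constructions [2, 4] are a basic tool of geometric derandomization, and their running times are exponential in $d$. Chan [3] constructed nets of size $O(\frac d\varepsilon\log^2n\log\frac d\varepsilon)$ in time $O(\frac1\varepsilon)^{d/2}(\log^2 n\log\frac d\varepsilon)^dn^{1.59}$. Using these in Clarkson's algorithm [5], with $\varepsilon=\Theta(1/d)$, he solved linear programs in $d^{(1/2+o(1))d}n$ time. Strongly polynomial algorithms for linear programming have since been announced (see [16]), but they use different methods and do not construct nets. Har-Peled and Jones [14] list the deterministic construction of ε-nets in time polynomial in $d$ and $1/\varepsilon$ as an open problem.

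We give a negative answer for nets of near-optimal size and algorithms based on *orientation tests*. Such a test returns the sign of a square minor, of any order, of the coefficient matrix of the input. All other computation is free. The model includes Chan's construction, in which geometry enters only through a walk along the edges of an arrangement. Table 1 compares the bounds.

| | | constant $d\ge4$, $n=\widetilde O(1/\varepsilon)$ | $\varepsilon=\Theta(1/d)$, $n=d^{O(1)}$ |
|---|---|---|---|
| random sampling [1, 15] | Monte Carlo | $0$ | $0$ |
| Brönnimann, Chazelle, and Matoušek [2] | det. | $\widetilde O((1/\varepsilon)^{d+1})$ | $d^{O(d)}$ |
| Chan [3] | det. | $\widetilde O((1/\varepsilon)^{d/2+1.59})$ | $d^{(1/2+o(1))d}$ |
| Clarkson and Shor [6] (see Section 5) | Las Vegas | $\widetilde O((1/\varepsilon)^{\lfloor d/2\rfloor})$ | |
| this paper (lower bounds) | det. or Las Vegas | $\widetilde\Omega((1/\varepsilon)^{\lfloor (d+1)/3\rfloor})$ | $d^{\Omega(d/\log\log d)}$ |

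Table 1: Orientation tests needed to find an ε-net of size $r=\frac d\varepsilon\log^{O(1)}\frac d\varepsilon$ among $n\ge17r$ hyperplanes. Tildes hide polylogarithmic factors.

Within this model, then, the exponent $d/2$ cannot be lowered below about $d/3$ in constant dimensions. For the parameters that arise in linear programming, it cannot be lowered by more than a factor of $O(\log\log d)$. These gaps remain open, although in $\mathbb{R}^5$ the last two rows match up to logarithmic factors. The proofs also apply to algorithms that may err: with half as many tests, the failure probability is at least $2^{-O(\varepsilon r)}$. Blind sampling already achieves this, up to the constant in the exponent.

To our knowledge, no lower bound exponential in $d$ has been published for *constructing* a net. Most lower bounds on nets concern their size [18]. Giannopoulos, Knauer, Wahlström, and Werner [12] proved that *verifying* a given net is coNP-hard and co-W[1]-hard, and Munteanu, Omlor, and Phillips [17] proved hardness of computing halfspace discrepancy. These results do not carry over, since a construction may choose a subset that is easy to verify.

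Our method is closest to that of Erickson and Seidel [10] and Erickson [9]. They showed that detecting affine degeneracies takes $\Omega(n^d)$ orientation tests, and detecting degenerate hull facets takes $\Omega(n^{\lceil d/2\rceil-1})$. We borrow their plan of preparing many near-degeneracies and disturbing one that the algorithm has not examined. Three further ideas are needed:

1. Collapsing one simplex does not spoil a good net. We must move more than $\varepsilon n$ hyperplanes across a point, although each of them takes part in many other near-degeneracies. In Section 2 we label the candidate points by points on a parabola. This lets us tilt the hyperplanes so that each test is sensitive to only one label.

2. We need many candidate points, each lying on many hyperplanes and above none. In Section 3 we obtain them from integer polynomials and their squares. The resulting arrangement has many unwanted dependencies, which we neutralize by moving whole classes of hyperplanes together.

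3. Polynomials of high degree take too many values when $1/\varepsilon$ is polynomial in $d$. In Section 4 we replace them with a sparse error-correcting code over the reals.

## 2 The Adversary

Represent the hyperplane $p_d=a_0+a_1p_1+\dots+a_{d-1}p_{d-1}$ by the row $(a_0,\dots,a_{d-1},-1)$. A point $p$ violates it exactly when the row has negative inner product with $(1,p)$. The input is in *general position* if every square minor of its $n\times(d+1)$ matrix is nonzero. Algorithms need only be correct on such inputs.

Append the $d+1$ unit rows to the matrix. Every orientation test is then, up to a known sign, the sign of the determinant of $d+1$ rows. Scaling rows by positive numbers changes no answer.

It is convenient to regard rows as linear functionals on a vector space. The *kernel* of a family of functionals is their set of common zeros. A *circuit* is a minimal linearly dependent subfamily. It supports a dependency $\sum_h\lambda_h\ell_h=0$ that is unique up to scaling.

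**Definition 2.1.** An *$(\varepsilon,N,M)$-frame* on a real vector space $V$ consists of a finite nonempty set $X\subset V$, three functionals $\alpha,\beta,\gamma$, and an indexed family of functionals $\ell_h$ divided into $N$ *classes*, with the following properties.

- **(F1)** Each $x\in X$ has an integer *label* $\xi_x$ with $(\alpha(x),\beta(x),\gamma(x))=(1,\xi_x,\xi_x^2)$. No label is shared by more than $|X|/M$ members of $X$.
- **(F2)** Every $\ell_h$ is nonnegative on $X$. Some $y_\infty\in V$ has $\alpha(y_\infty)=0$ and $\ell_h(y_\infty)>0$ for all $h$.
- **(F3)** Each class has at most $1/(4\varepsilon)$ members, and each $x\in X$ is a zero of exactly one of them. Each $\ell_h$ has at most $16\varepsilon|X|$ zeros in $X$.
- **(F4)** Every circuit of the $\ell_h$'s is balanced or conic. A circuit is *balanced* if the coefficients of its dependency sum to zero within each class. It is *conic* if $\alpha\gamma=\beta^2$ throughout its kernel.

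Fix a frame with $\dim V\le d+1$, and an integer $n\ge N/(4\varepsilon)$. We make two adjustments.

First, we enlarge $V$ to dimension $d+1$ by adding coordinates that all the functionals ignore. This preserves the four properties.

Second, let $n_0\le N/(4\varepsilon)$ be the number of functionals $\ell_h$, and let $m=\lfloor n/n_0\rfloor$. We replace each $\ell_h$ by $m$ or $m+1$ copies in the same class, so that there are $n$ in total. Then

$$\varepsilon n\ \le\ 2\varepsilon mn_0\ \le\ mN/2. \tag{1}$$

Property (F4) survives. Indeed, a circuit either consists of two copies of one functional, and so is balanced, or is a copy of an old circuit. For the rest of this section, $h$ indexes the $n$ copies and $t(h)\in[N]$ is the class of $h$.

**Lemma 2.2.** *There are inputs $H_0$ and $H_{x,J}$, for $x\in X$ and $J\subseteq[N]$, each consisting of $n$ hyperplanes in general position in $\mathbb{R}^d$ indexed by $h$, such that:*

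(a) *Each orientation test has at most one "sensitive" label. If $\xi_x$ is not that label, the test gives the same answer on $H_{x,J}$ as on $H_0$, for every $J$.*

(b) *In $H_{x,J}$, some point violates exactly those $h$ with $\ell_h(x)=0$ and $t(h)\in J$.*

*Proof.* **Coordinates.** Consider bases $f_0,\dots,f_d$ of $V^*$, with dual basis $e_0,\dots,e_d$, such that $f_0>0$ on $X$ and $\ell_h(e_d)<0$ for all $h$. These form an open set. It is nonempty, since we can take $f_0=\alpha$ and $e_d=-y_\infty$.

Choose a generic basis in this set, so that no $f_j$ lies in a proper subspace spanned by other members of the family $\{\ell_h\}\cup\{f_0,\dots,f_d\}$. A circuit containing some $f_j$ then has kernel $\{0\}$ and is conic. Thus every circuit of the extended family is conic or is a balanced circuit of $\ell_h$'s. The $f_j$'s will be the unit rows.

**The inputs.** Define

$$g^0=\alpha+\gamma,\qquad g^x=\gamma-2\xi_x\beta+(\xi_x^2-\tfrac15)\alpha ,$$

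and note that $g^0(x)>0>g^x(x)$. Given $x$ and $J$, let $g_t=g^x$ for $t\in J$ and $g_t=g^0$ for $t\notin J$. The rows of $H_{x,J}$ are, up to positive scaling,

$$\ell_h+\eta E_h,\qquad\text{where}\quad E_h=\sigma_{t(h)}\,g_{t(h)}+\sum_{j=0}^d\tau_{hj}f_j .$$

The positive numbers $\sigma_t,\tau_{hj},\eta$ will be the same for all inputs. Let $H_0=H_{x,\emptyset}$, which does not depend on $x$.

**The leading term of a test.** Fix a test $T$, that is, a set of $d+1$ rows of the extended family. Its matrix is $G+\eta E$, where $G$ consists of the unperturbed rows and $E$ is zero in the unit rows. Let $\kappa$ be the corank of $G$. Choose invertible matrices $B,B'$ with $BGB'=\mathrm{diag}(I,0_\kappa)$. The last $\kappa$ rows $\lambda^1,\dots,\lambda^\kappa$ of $B$ are a basis of the dependencies of $T$. The last $\kappa$ columns $y^1,\dots,y^\kappa$ of $B'$ are a basis of its kernel. Expanding the determinant gives

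$$\det(BB')\det(G+\eta E)=\eta^\kappa\,\Phi_T^{x,J}+O(\eta^{\kappa+1}),\qquad \Phi_T^{x,J}=\det\Big[\sum_{h\in T}\lambda^i_hE_h(y^j)\Big]_{i,j\le\kappa}. \tag{2}$$

An empty determinant is 1. We view $\Phi_T^{x,J}$ as a polynomial in the $\sigma$'s and $\tau$'s, and write $\Phi_T^0$ when $J=\emptyset$.

This polynomial is nonzero. Since the unit rows are independent, the $\lambda^i$'s remain independent when restricted to the other rows. With $\sigma=0$, the $\tau$'s can make the $E_h$'s arbitrary, so they can make the $\kappa\times\kappa$ matrix in (2) the identity.

We claim that, unless $\xi_x$ is one particular integer depending only on $T$, the polynomials $\Phi_T^{x,J}$ and $\Phi_T^0$ have the same monomials, with coefficients of the same signs.

*Case 1: $T$ contains no conic circuit.* All its circuits are balanced. Dependencies of circuits span all dependencies, so each $\lambda^i$ sums to zero within each class. The terms $\sigma_tg_t$ therefore cancel in (2), and $\Phi_T^{x,J}=\Phi_T^0$.

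*Case 2: $T$ contains a conic circuit.* The image of the kernel of $T$ under $(\alpha,\beta,\gamma)$ is a linear subspace of the cone $\alpha\gamma=\beta^2$ in $\mathbb{R}^3$. This cone meets the plane $\alpha+\gamma=0$ only at the origin, so the subspace has dimension at most 1. It thus consists of multiples of $(a^2,ab,b^2)$ for some $(a,b)\ne(0,0)$. On the kernel of $T$ we get

$$g^x=\mu g^0,\qquad\text{where}\quad \mu=\frac{(b-\xi_xa)^2-a^2/5}{a^2+b^2}.$$

Hence $\Phi_T^{x,J}$ is obtained from $\Phi_T^0$ by substituting $\mu\sigma_t$ for $\sigma_t$ for all $t\in J$. We have $\mu>0$ unless $a\neq0$ and $|\xi_x-b/a|\le1/\sqrt5$. At most one integer $\xi_x$ satisfies this inequality, and the claim follows.

**The parameters.** As in symbolic perturbation [7], list the $\sigma$'s followed by the $\tau$'s, and give the $i$-th variable the value $\delta^{(d+2)^i}$. Distinct monomials of degree at most $d+1$ become distinct powers of $\delta$. For small enough $\delta>0$, each of the finitely many $\Phi_T^{x,J}$ is nonzero and has the sign of its lowest-order term. Also, $E_h(x)$ has the sign of $g_{t(h)}(x)$ in $H_{x,J}$, because the $\tau$'s are negligible compared with the $\sigma$'s.

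Fix such a $\delta$, and then take $\eta>0$ small enough. By (2), no test returns zero, and the claim gives (a). Each row is still negative at $e_d$, so it can be scaled positively to have last coordinate $-1$. Finally, the point $(f_1(x),\dots,f_d(x))/f_0(x)$ violates $h$ exactly when $\ell_h(x)+\eta E_h(x)<0$. This happens exactly when $\ell_h(x)=0$ and $t(h)\in J$, which proves (b). □

**Lemma 2.3.** *Let $r\ge1/\varepsilon$, $N=\lceil64\varepsilon r\rceil$, and $n\ge17r$. Suppose that there is an $(\varepsilon,N,M)$-frame of dimension at most $d+1$. Consider algorithms that use orientation tests to select at most $r$ of $n$ given hyperplanes in general position in $\mathbb{R}^d$.*

(a) *A deterministic or Las Vegas algorithm that returns an ε-net makes at least $M/2$ tests on some input, with probability 1.*

(b) *A randomized algorithm that always makes at most $M/4$ tests fails to return an ε-net with probability at least $2^{-67\varepsilon r}$ on some input.*

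*Proof.* Since $N\le65\varepsilon r$, we have $n\ge N/(4\varepsilon)$, and Lemma 2.2 applies. Given a subset $R$, say that a class is *blocked at $x$* if it contains some $h\in R$ with $\ell_h(x)=0$. Fix the algorithm's random bits. The adversary proceeds as follows:

```
Adversary:
1.  answer all tests according to H_0, until the algorithm returns R
2.  discard each x in X whose label is sensitive for a test that was made
3.  discard each x in X at which at least N/2 classes are blocked
4.  pick a remaining x, and let J be the set of classes not blocked at x
5.  declare that the input was H_{x,J}
```

Suppose that line 4 finds an $x$. By Lemma 2.2(a), the algorithm also returns $R$ on $H_{x,J}$. The point in Lemma 2.2(b) violates no member of $R$. It violates at least $m|J|>mN/2\ge\varepsilon n$ hyperplanes, by (1). So $R$ is not an ε-net of $H_{x,J}$.

By (F3), the average number of blocked classes over $x\in X$ is at most $16\varepsilon r\le N/4$. By Markov's inequality, line 3 discards at most half of $X$. By (F1), line 2 discards at most $|X|/M$ members per test.

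A run with fewer than $M/2$ tests on $H_0$ therefore gives a wrong answer on one of finitely many inputs. For an algorithm that never errs, such runs have probability 0. This proves (a).

With at most $M/4$ tests, at least a quarter of $X$ remains. For every setting of the random bits, a uniformly random pair $(x,J)$ then defeats the algorithm with probability at least $2^{-N-2}\ge2^{-67\varepsilon r}$. Averaging proves (b). □

It remains to build frames. We will obtain (F4) by tilting each functional slightly about its zeros in $X$.

**Fact 2.4.** *Given finitely many functionals $\ell_h^0$ and linear subspaces $U_h\subseteq V^*$, we can choose $\ell_h\in\ell^0_h+U_h$, arbitrarily close to $\ell_h^0$, with the following property. For every circuit $C$ of the $\ell_h$'s and every $h\in C$, both $\ell_h^0$ and all members of $U_h$ vanish on the kernel of $C$.*

*Proof.* Choose the $\ell_h$'s independently and uniformly from small balls in the affine spaces $\ell_h^0+U_h$. Fix $h$, and condition on the other choices. The span of any set of other functionals either contains $\ell^0_h+U_h$ or contains $\ell_h$ with probability 0. In a circuit, each member lies in the span of the others. So, almost surely, the span of every circuit containing $h$ includes $\ell_h^0+U_h$. □

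In both applications, $U_h$ vanishes at every zero of $\ell_h^0$ in $X$. A small enough tilt then preserves all signs on $X$, as well as positivity at $y_\infty$. It therefore suffices to check (F2) and (F3) for the $\ell_h^0$'s.

## 3 Constant Dimensions

Our first frame is built from the incidences between a narrow integer grid and graphs of polynomials, a configuration familiar from the work of Elekes [8]. The expression $(P(t)-b)^2$ is nonnegative, detects an incidence, and is linear in $(1,P,P^2)$. This is why each degree of freedom costs three dimensions.

**Theorem 3.1.** *Let $d\ge2$, $s=\lfloor(d+1)/3\rfloor$, $0<\varepsilon\le1/8$, $r\ge1/\varepsilon$, and $n\ge17r$. Every deterministic or Las Vegas algorithm that uses orientation tests to find an ε-net of size at most $r$ for $n$ hyperplanes in $\mathbb{R}^d$ needs at least*

$$\frac12\Big(\frac1{16\varepsilon}\Big)^{s}(130\,\varepsilon r)^{-s(s-1)/2}$$

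*tests on some input in general position.*

*Proof.* Let $N=\lceil64\varepsilon r\rceil$ and $Q=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$. Let $V$ be the space of triples $(\alpha,u,v)$, where $\alpha\in\mathbb{R}$ and $u,v$ are real univariate polynomials of degrees at most $s-1$ and $2s-2$. Its dimension is $3s\le d+1$. Put $\beta=u(Q)$, $\gamma=v(Q)$, and

$$X=\Big\{(1,P,P^2)\ :\ P(t)=\sum_{j=0}^{s-1}a_jt^j,\ \ a_j\in\mathbb{Z},\ \ 0\le a_j<Q/(2N)^j\Big\}.$$

The labels $P(Q)$ are distinct, since all coefficients lie in $\{0,\dots,Q-1\}$. So (F1) holds with

$$M=|X|\ \ge\ Q^s(2N)^{-s(s-1)/2}.$$

Class $t\in[N]$ has one member for each $b\in\{0,\dots,2Q-1\}$, obtained by applying Fact 2.4 to

$$\ell^0_{t,b}=v(t)-2b\,u(t)+b^2\alpha,\qquad U_{t,b}=\mathrm{span}\{u(t)-b\alpha\}.$$

On $X$ we have $\ell^0_{t,b}=(P(t)-b)^2$, and $U_{t,b}$ vanishes whenever this does. Property (F2) holds with $y_\infty=(0,0,1)$.

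For (F3), each class has $2Q\le1/(4\varepsilon)$ members. For $t\in[N]$, the value $P(t)$ is an integer with $0\le P(t)<Q\sum_j2^{-j}<2Q$, so exactly one member of the class vanishes. The equation $P(t)=b$ determines $a_0$ from the other coefficients. It therefore holds on at most a $1/Q\le16\varepsilon$ fraction of $X$.

For (F4), consider a circuit $C$, and let $\Lambda_t$ be the sum of its coefficients in class $t$.

Suppose first that $C$ meets at most $2s-1$ classes. Evaluating its dependency at $(0,0,v)$ gives $\sum_t\Lambda_tv(t)=0$ for every $v$ of degree at most $2s-2$. Such a polynomial can take arbitrary values at $2s-1$ points. So every $\Lambda_t$ is zero, and $C$ is balanced.

Suppose instead that $C$ meets at least $2s$ classes, and let $(\alpha,u,v)$ be in its kernel. For each $(t,b)\in C$, Fact 2.4 gives $u(t)=b\alpha$ and $v(t)=b^2\alpha$. The polynomial $\alpha v-u^2$ has degree at most $2s-2$ and at least $2s$ roots, so it is zero. Evaluating it at $Q$ shows that $C$ is conic.

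The theorem now follows from Lemma 2.3(a), since $2N\le130\varepsilon r$. □

**Corollary 3.2.** *Let $d\ge2$ be constant, $1/\varepsilon\le r\le\frac1\varepsilon\log^{O(1)}\frac1\varepsilon$, and $n\ge17r$. Finding an ε-net of size at most $r$ without error requires $\widetilde\Omega((1/\varepsilon)^{\lfloor(d+1)/3\rfloor})$ orientation tests.*

## 4 High Dimensions

Theorem 3.1 says nothing when $d$ is large and $1/\varepsilon$ is polynomial in $d$. We now replace polynomials with words of a code over a small alphabet. Each class will read a few positions of the word, and any $\Theta(d)$ classes together will read enough to determine the label.

We need a real version of Gallager's low-density parity-check codes [11], and a disperser in the sense of Sipser [19]. Both come from standard counting arguments, which we include.

**Fact 4.1.** *Let $L\ge2$ be even, and let $q\ge2$ and $N\ge L$ be integers.*

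(a) *There are a real matrix $A$ with $L$ columns and a vector $a$ such that every nonzero real vector in $\ker A$ has more than $L/1000$ nonzero entries, and the code $\mathcal C=\{\omega\in\{0,\dots,q-1\}^L:A\omega=a\}$ has at least $(q/8)^{L/2}$ words.*

(b) *Let $k=\lceil1000\ln(6N/L)\rceil$. There are nonempty sets $S_1,\dots,S_N\subseteq[L]$, each of size at most $k$, such that any $L$ of them cover all but fewer than $L/1000$ elements of $[L]$.*

*Proof.* For (a), let $A$ have $L/2$ rows, and let each column be a sum of four independent random standard basis vectors. If a kernel vector has support of size $j$, every row hit by the corresponding $4j$ draws is hit at least twice. These draws then lie in at most $2j$ rows. For $1\le j\le L/1000$, the probability that this happens for some $j$ columns is at most

$$\binom Lj\binom{L/2}{2j}\Big(\frac{4j}{L}\Big)^{4j}\ \le\ \Big(\frac{16e^3j}{L}\Big)^j\ \le\ 3^{-j}.$$

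The sum over $j$ is less than 1, so a suitable $A$ exists.

The entries of $A$ are nonnegative integers, and its row sums $\rho_i$ have average 8. By the AM–GM inequality, $A\omega$ takes at most $\prod_i(\rho_i(q-1)+1)\le(8q)^{L/2}$ values on the $q^L$ words. Let $a$ be the most frequent value.

For (b), form each set from $k$ independent uniform draws. The probability that some $L$ of the sets all avoid some set of at least $L/1000$ elements is at most

$$2^L\binom NLe^{-kL/1000}\ \le\ \Big(\frac{2eN}{L}\cdot\frac{L}{6N}\Big)^L\ <\ 1.\qquad\square$$

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds. Let $\varepsilon\ge2^{-d/14}$, $2\le K\le(1/\varepsilon)^c$, $r=Kd/\varepsilon$, and $n\ge17r$. Every deterministic or Las Vegas algorithm that uses orientation tests to find an ε-net of size at most $r$ for $n$ hyperplanes in $\mathbb{R}^d$ needs*

$$(1/\varepsilon)^{\Omega(d/\log K)}$$

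*tests on some input in general position.*

*Proof.* For $c\le1$, the hypotheses imply $d\ge14$. Let $L=2\lfloor d/14\rfloor\ge d/14$ and $N=\lceil64\varepsilon r\rceil=\lceil64Kd\rceil$. Take $k=O(\log K)$ and the sets $S_t$ from Fact 4.1(b). Let $q=\lfloor(8\varepsilon)^{-1/k}\rfloor$. If $c$ is small enough, then $q\ge64$, and the code from Fact 4.1(a) has size

$$|\mathcal C|\ \ge\ (q/8)^{L/2}\ \ge\ q^{L/4}\ =\ (1/\varepsilon)^{\Omega(d/\log K)}.$$

By Lemma 2.3, it suffices to build an $(\varepsilon,N,|\mathcal C|)$-frame of dimension at most $d+1$.

**Patterns.** Append $L$ unconstrained bits to each codeword, giving the set of words $W=\mathcal C\times\{0,1\}^L$. A *pattern* $\pi$ prescribes values $\pi_i$ on a set $I_\pi\subseteq[2L]$ of positions.

The patterns of class $t$ are defined as follows. Consider an assignment to $S_t$ that is matched by a fraction $\rho>0$ of $\mathcal C$. Let $j\ge0$ be the least integer with $\rho2^{-j}\le16\varepsilon$. We have $j\le L$, because $\varepsilon\ge2^{-L}$. Extend the assignment in all $2^j$ ways to the positions $L+1,\dots,L+j$, and put these patterns in the class.

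Each word of $W$ matches exactly one pattern in each class, and each pattern is matched by at most $16\varepsilon|W|$ words. Any two patterns of a class prescribe different values at some common position. By minimality of $j$ we have $2^j\le1+\rho/(8\varepsilon)$. So a class has at most $q^k+1/(8\varepsilon)\le1/(4\varepsilon)$ patterns.

**The space.** For $u\in\mathbb{R}^{2L}$, let $u'$ consist of its first $L$ coordinates, and let $\xi(u)=\sum_{i=1}^Lq^{i-1}u_i$. Consider tuples $(\alpha,u,v,w,z)$ with $\alpha\in\mathbb{R}$, $u,v,w\in\mathbb{R}^{2L}$, and $z\in\mathbb{R}^L$. Put $\beta=\xi(u)$ and $\gamma=\xi(w)$. Let $V$ be the linear subspace defined by

$$Au'=\alpha a,\qquad Aw'=\beta a. \tag{3}$$

Its dimension is at most $7L+1\le d+1$. With squares taken coordinatewise, define

$$X=\{(1,\ \omega,\ \omega^2,\ \xi(\omega)\,\omega,\ 0)\ :\ \omega\in W\}\ \subset\ V.$$

On $X$ we have $\beta=\xi(\omega)$ and $\gamma=\xi(\omega)^2$. The label $\xi(\omega)$ determines the codeword $\omega'$. So (F1) holds with $M=|\mathcal C|$.

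**The functionals.** For each pattern $\pi$ of each class, apply Fact 2.4 to

$$\ell^0_\pi=\sum_{i\in I_\pi}(v_i-2\pi_iu_i+\pi_i^2\alpha),$$

$$U_\pi=\mathrm{span}\big(\{u_i-\pi_i\alpha,\ w_i-\pi_i\beta\ :\ i\in I_\pi\}\cup\{z_1,\dots,z_L\}\big).$$

On $X$ we have $\ell_\pi^0=\sum_{i\in I_\pi}(\omega_i-\pi_i)^2$. This is zero exactly when $\omega$ matches $\pi$, and then $U_\pi$ vanishes too. So (F3) follows from the properties of the patterns. For (F2), let $y_\infty$ have $v=(1,\dots,1)$ and all other coordinates zero.

**Circuits.** We show that every circuit $C$ is conic. By Fact 2.4, each vector in its kernel satisfies $z=0$ and

$$u_i=\pi_i\alpha,\qquad w_i=\pi_i\beta\qquad\text{for all }\pi\in C\text{ and }i\in I_\pi. \tag{4}$$

If $C$ contains two patterns of one class, they disagree at some position. Then (4) forces $\alpha=\beta=0$, so $\alpha\gamma=\beta^2$.

Otherwise, the members of $C$ come from distinct classes. The functionals $z_1,\dots,z_L$ are independent on $V$ and vanish on the kernel of $C$, so $|C|\ge L$. By Fact 4.1(b), the patterns in $C$ cover all but fewer than $L/1000$ positions of $[L]$. The vector $\alpha w'-\beta u'$ vanishes at every covered position by (4), and it lies in $\ker A$ by (3). By Fact 4.1(a), it is zero. Taking its inner product with $(1,q,\dots,q^{L-1})$ gives $\alpha\gamma-\beta^2=0$. This proves (F4). □

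**Corollary 4.3.** *Let $\varepsilon=\Theta(1/d)$ and $n\ge d^3$. For large $d$, finding an ε-net of size $d^2\log^{O(1)}d$ without error requires $d^{\Omega(d/\log\log d)}$ orientation tests. For some constant $c'>0$, finding one of size $d^{2+c'}$ still requires $2^{\Omega(d)}$ tests.*

*Proof.* Apply Theorem 4.2 with $K$ a sufficiently large constant power of $\log d$, and with $K=\Theta(d^{c'})$ for $c'=c/2$, respectively. □

The first statement covers the net computations in equation (1) of [3]. Hence no replacement for that subroutine based on orientation tests can run in $2^{O(d)}$ time, or even in $(\log d)^{O(d)}$ time.

## 5 Remarks

**Tightness in five dimensions.** The Las Vegas upper bound in Table 1 is a standard consequence of Clarkson and Shor's work [6]. For constant $d\ge4$, run $r$ steps of their randomized incremental algorithm on the homogenized region below the hyperplanes. This uses an expected $O(nr^{\lfloor d/2\rfloor-1})$ orientation tests. It produces the extreme rays of the cone defined by the sample, together with the hyperplanes that each ray violates.

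For a suitable $r=O(\frac1\varepsilon\log\frac1\varepsilon)$, with probability at least $1/2$ each of these lists has size at most $\varepsilon n/(d+1)$. If not, we restart. Every point of the cone is a nonnegative combination of at most $d+1$ extreme rays, so the sample is then an ε-net. For $d=5$ and $17r\le n=O(r)$, the Las Vegas complexity thus lies between $\Omega(\varepsilon^{-2}/\log\frac1\varepsilon)$ and $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$.

**Algorithms that may err.** By Lemma 2.3(b), both theorems extend, with half the number of tests, to algorithms whose failure probability is below $2^{-67\varepsilon r}$. This threshold is optimal up to the constant 67. Once $r$ exceeds a large constant times $\frac d\varepsilon\log\frac1\varepsilon$, a random sample of size $r$ makes no tests and fails with probability $2^{-\Omega(\varepsilon r)}$ [1].

**Sensitive approximations.** Chan's capped sensitive $\sqrt\varepsilon$-approximations are ε-nets [3, Fact 4.3(d)]. Both theorems therefore apply to constructing them, under the same size restrictions.

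**The model.** Our bounds do not cover general real-RAM algorithms. A proof that counts only tests must restrict them in some way, as the following observation, essentially due to Grigoriev [13], shows. For $n>d$, the minors of inputs in general position have $2^{O(nd^2\log n)}$ sign vectors, by Warren's theorem [20]. The sign of the product of a random subset of the minors separates any two of these vectors with probability $1/2$. So the signs of $O(nd^2\log n)$ fixed products determine the whole sign vector, and hence a net.

**Open questions.** Is the right exponent in constant dimensions closer to $d/3$ or to $d/2$? Our lower bound is only near-linear for $d=4$. Can the factor $\log K$ in Theorem 4.2 be removed? Finally, we do not know whether exponentially many orientation tests are needed when the net may have arbitrary polynomial size.
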